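# A Short Proof of Convergence to Forgiving Correlated Equilibria

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Zhang (2022) says that every normal-form internal regret minimizer extends efficiently to an uncoupled procedure that converges to the forgiving correlated equilibria of a finite game of perfect recall. We prove it from a telescoping sum and one equality of expectations. The minimizer is used as a black box, and the time-selection and wide-range regret algorithms of other proofs are not needed. Our update rule differs from Zhang's. Some change is necessary: we give a two-player game and an internal regret minimizer for which the original rule fails to converge.

## 1 Introduction

An equilibrium is easier to believe in when players can learn it while looking only at their own payoffs. Foster and Vohra (1997) and Hart and Mas-Colell (2000) showed that correlated equilibria of normal-form games can be learned in this way. For extensive-form games, Zinkevich et al. (2008) introduced the method of placing a small learner at each infoset. Celli et al. (2020) and Farina et al. (2022) gave dynamics for the extensive-form correlated equilibria of von Stengel and Forges (2008).

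In a *forgiving* correlated equilibrium, the mediator's advice remains optimal even for a player who has already disobeyed it. Zhang (2022) states that any internal regret minimizer can be turned into a procedure that learns these equilibria. Morrill et al. (2021) independently gave dynamics for the same concept, which they call behavioral correlated equilibrium (see Zhang and Sandholm 2024). Their proof reduces to single-target deviations, and then builds and analyzes a form of regret matching with time selection. The related proof of Song, Mei and Bai (2022) uses wide-range regret minimization. Both need a specialized learner that controls many weighted regrets at once.

We observe that no such learner is needed. At an infoset there is one regret for each history of recommendations. These regrets are nonnegative, so it suffices to bound their sum. The histories partition the rounds, so the sum splits into ordinary external regrets and a single remainder. A stationary distribution gives the remainder mean zero. The whole convergence argument is Propositions 4.1 and 5.2, followed by compactness.

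We prove the theorem announced in Zhang's abstract, with the same games, equilibrium, feedback, mode of convergence and memory bound, and we add a rate. A round costs more than Zhang's does, but still takes polynomial time. We do not prove Zhang's Proposition 5.2 for the original update rule, because Section 8 shows that it is false for general minimizers. Sections 6 and 7 give two short variations that the main proof does not use.

The tools are not ours. The telescoping sum is a form of the performance difference lemma (Kakade and Langford 2002) and of the decomposition of Zinkevich et al. Combining learners through a stationary distribution is the idea of Blum and Mansour (2007), generalized by Gordon, Greenwald and Marks (2008). Morrill et al., Farina et al. and Song et al. all compute fixed points from the top of the tree down. Our contribution is that Blum and Mansour's basic argument, with one learner per history in place of one per action, replaces the time-selection analysis.

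## 2 Notation

Fix a finite game of perfect recall, with payoffs scaled to $[0,1]$. Chance moves are treated in Section 5.3. An infoset $I$ has owner $P(I)$ and action set $A(I)$. A pure profile $s$ specifies an action $s(I)$ at every infoset, and $s_i$ is player $i$'s part of it.

By perfect recall, the owner arrives at $I$ through a unique sequence $I_1,a_1,\dots,I_n,a_n$ of her own infosets and actions, called the *ancestry* of $I$. Let $DES(I)$ consist of $I$ and her infosets whose ancestry contains $I$. The *signal history* at $I$ is
$$S(s,I)=(s(I_1),\dots,s(I_n),s(I)).$$
Its first $n$ entries form the *partial* signal history. Let $S(I)$ be the set of all signal histories at $I$.

Let $x$ be a pure strategy of $i=P(I)$. Write $u(I,x,s)$ for her payoff when the others follow $s$ while she plays to reach $I$ and follows $x$ from $I$ onward. Set it to $0$ if the others' play makes $I$ unreachable. Put $u(I,s)=u(I,s_i,s)$.

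Let $v_I^s(b)$ be $u(I,x,s)$ when $x$ is $s_i$ with its action at $I$ replaced by $b$. Thus $v_I^s(s(I))=u(I,s)$. The vector $v_I^s$ depends on $s_i$ only through its actions at *strict descendants* of $I$.

The game is repeated, and players randomize independently given the past. Round $t$ produces a profile $s^t$. As in Zhang (2022), each player then learns the vectors $v_I^{s^t}$ at her own infosets. Let $h^T$ be the empirical distribution of $s^1,\dots,s^T$.

For the player under discussion, $M$ is her number of infosets, $L$ is her largest number of actions at an infoset, and $K=\sum_I|S(I)|$, summed over her infosets.

## 3 Forgiving Correlated Equilibria

A *deviation plan* $d$ assigns an action $d(J,\vec c)\in A(J)$ to each of a player's infosets $J$ and each $\vec c\in S(J)$. Under recommendations $s$, it produces the pure strategy $d[s]:J\mapsto d(J,S(s,J))$.

**Definition 3.1 (Forgiving Correlated Equilibrium).** For a distribution $h$ over profiles, the *gain* of a plan $d$ of $P(I)$ at $\vec a\in S(I)$ is
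$$G_h(I,\vec a,d)=\sum_s h(s)\,\mathbf 1\big(S(s,I)=\vec a\big)\,\big(u(I,d[s],s)-u(I,s)\big).$$
We call $h$ a *forgiving correlated equilibrium* if no gain is positive.

This is Zhang's Definition 3.4. The reachability indicator there is absorbed by our convention that $u$ vanishes at unreachable infosets.

## 4 From Global to Local Regrets

**Definition 4.1 (Local Regrets).** For $\vec c\in S(J)$, let
$$r_h(J,\vec c)=\max_{b\in A(J)}\sum_s h(s)\,\mathbf 1\big(S(s,J)=\vec c\big)\,\big(v_J^s(b)-v_J^s(s(J))\big).$$

For $h=h^T$ these are Zhang's counterfactual internal regrets, averaged over time. They are nonnegative, since $b$ may be the last entry of $\vec c$.

**Proposition 4.1.** $\displaystyle G_h(I,\vec a,d)\le\sum_{J\in DES(I)}\ \sum_{\vec c\in S(J)}r_h(J,\vec c).$

*Proof.* Let $\chi_J(x)$ be $1$ if $x$ takes all the owner's actions leading from $I$ to $J$, and $0$ otherwise. In particular $\chi_I=1$. We claim that
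$$u(I,x,s)-u(I,s)=\sum_{J\in DES(I)}\chi_J(x)\,\big(v_J^s(x(J))-v_J^s(s(J))\big).\tag{1}$$
If $I$ is unreachable, both sides vanish. Otherwise, let $J_1=I,\dots,J_m$ be her infosets from $I$ onward in the play defining $u(I,x,s)$. These are exactly the reachable $J$ with $\chi_J(x)=1$. The term of $J_k$ is $u(J_{k+1},s)-u(J_k,s)$ for $k<m$, and the term of $J_m$ is $u(I,x,s)-u(J_m,s)$. The sum telescopes to (1).

Now put $x=d[s]$, multiply (1) by $h(s)\mathbf 1(S(s,I)=\vec a)$, and sum over $s$. The factor $\mathbf 1(S(s,I)=\vec a)\,\chi_J(d[s])$ is determined by $S(s,J)$, because it involves only prefixes of that history. So each pair $(J,\vec c)$ contributes either $0$ or the sum in Definition 4.1 with $b=d(J,\vec c)$. Both are at most $r_h(J,\vec c)$. ∎

## 5 Main Procedure

A *learner* on a finite action set maps its record of past draws and payoff vectors to a mixed action. At step $k$, an environment fixes a payoff vector $v^k$ with entries in $[0,1]$. The environment knows the past and may randomize. The learner draws $b^k$ from its mixed action with fresh randomness, and then sees $v^k$.

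**Definition 5.1 (Internal Regret Minimizer).** A learner is an *internal regret minimizer* if, uniformly over environments,
$$\mathbb E\max_{a,b}\sum_{k\le n}\mathbf 1(b^k=a)\big(v^k(b)-v^k(a)\big)=o(n).$$

Since payoffs are bounded, this says that its average internal regret tends to $0$ in probability, uniformly. Summing over $a$ gives a function $\rho(n)=o(n)$ with
$$\mathbb E\max_b\sum_{k\le n}\big(v^k(b)-v^k(b^k)\big)\le\rho(n).\tag{2}$$
We use only (2), with one $\rho$ for the finitely many action sets of the game.

**Theorem 5.1.** *Build the procedure below from any internal regret minimizer.*

1. *If a player uses it, then whatever the others do, her largest gain under $h^T$ has expectation at most $K\rho(T)/T$.*
2. *If all players use it, the distance from $h^T$ to the set of forgiving correlated equilibria tends to $0$ in probability.*
3. *Over $T$ rounds, a player stores $O(TM)$ learners, takes $TM$ learner steps, and performs $\mathrm{poly}(T,M,L)$ further arithmetic operations.*

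### 5.1 Procedure

For each of her infosets $I$ and each $\vec a\in S(I)$, the player keeps a copy of the learner on $A(I)$. Let $q_{I,\vec a}$ be its current mixed action. Round $t$ has three parts.

**Mix.** She visits her infosets, ancestors first, and chooses a distribution $p_I$ on each $A(I)$. At $I$, she gives each partial history $\sigma=(c_1,\dots,c_n)$ the probability $w(\sigma)=\prod_k p_{I_k}(c_k)$. She takes $p_I$ to be a stationary distribution of the stochastic matrix
$$Q_I(a,b)=\sum_\sigma w(\sigma)\,q_{I,(\sigma,a)}(b).\tag{3}$$

**Play.** She draws $s^t(I)\sim p_I$, independently across her infosets.

**Update.** After the round, at each $I$, the copy indexed by $S(s^t,I)$ takes one step. It draws an action $b_I^t$, which is never played, and receives the vector $v_I^{s^t}$. The other copies do nothing.

She needs only her own tree of infosets and her own payoff vectors, so the procedure is uncoupled.

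### 5.2 Proof of Convergence

**Proposition 5.2.** *At every infoset $I$ of a player who uses the procedure,*
$$\mathbb E\sum_{\vec a\in S(I)}r_{h^T}(I,\vec a)\le|S(I)|\,\frac{\rho(T)}{T}.$$

*Proof.* Write $v^t=v_I^{s^t}$, $a^t=s^t(I)$ and $b^t=b_I^t$. The sets $X(\vec a)=\{t\le T:S(s^t,I)=\vec a\}$ partition the rounds, so
$$T\sum_{\vec a}r_{h^T}(I,\vec a)=\sum_{\vec a}\max_b\sum_{t\in X(\vec a)}\big(v^t(b)-v^t(b^t)\big)+\sum_{t\le T}\big(v^t(b^t)-v^t(a^t)\big).$$

Each maximum is the regret in (2) of one copy. That copy faces a valid environment, since $v^t$ is fixed before $b^t$ is drawn. After round $T$, imagine feeding it zero vectors until it has taken exactly $T$ steps. This leaves its regret unchanged, so its expected regret is at most $\rho(T)$.

For the last sum, condition on everything before round $t$. Then $a^t$ has law $p_I$. So does $b^t$, because
$$\Pr(b^t=b)=\sum_{\sigma,a}w(\sigma)\,p_I(a)\,q_{I,(\sigma,a)}(b)=(p_IQ_I)(b)=p_I(b).$$
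The pair $(a^t,b^t)$ depends only on the draws at $I$ and its ancestors and on fresh randomness. The vector $v^t$ depends only on the draws at strict descendants of $I$ and on the other players. Hence $v^t$ is independent of the pair, and $\mathbb E\,v^t(b^t)=\mathbb E\,v^t(a^t)$. ∎

*Proof of Theorem 5.1, parts 1 and 2.* By Proposition 4.1, each of a player's gains is at most the sum of all her local regrets. Proposition 5.2 then gives part 1.

Let $g(h)\ge0$ be the largest gain of any player. The function $g$ is continuous and vanishes exactly at the equilibria. By compactness, for each $\epsilon>0$ there is $\delta>0$ such that $g(h)\ge\delta$ whenever $h$ is at distance at least $\epsilon$ from every equilibrium. Part 1 and Markov's inequality give $\Pr(g(h^T)\ge\delta)\to0$. ∎

### 5.3 Chance Nodes

Represent chance by a pure strategy $\omega$, drawn from a fixed law $\mu$ independently of the recommendations. The payoffs in Definition 3.1 are now averaged over $\omega$. If the feedback is averaged too, the proof is unchanged, since (1) survives averaging.

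If the feedback uses the realized $\omega^t$, treat chance as one more opponent. Part 1 then holds for the empirical distribution of $(s^t,\omega^t)$. At $(s,\omega)$, this distribution differs from $h^T\otimes\mu$ by
$$\frac1T\sum_{t\le T}\mathbf 1(s^t=s)\big(\mathbf 1(\omega^t=\omega)-\mu(\omega)\big).$$
This is an average of bounded martingale differences, so it tends to $0$ almost surely. Part 2 follows as before.

### 5.4 Memory Usage and Running Time

*Proof of Theorem 5.1, part 3.* Store only the copies that have taken a step. After $t$ rounds there are at most $\min(tM,K)$ of them. All other copies at $I$ share the initial mixed action $q_I^0$, so
$$Q_I(a,\cdot)=q_I^0+\sum_{\sigma:\ (\sigma,a)\text{ stored}}w(\sigma)\big(q_{I,(\sigma,a)}-q_I^0\big).$$
Every prefix of a stored history is stored at the corresponding ancestor, so each weight costs one multiplication. A stationary distribution costs $O(L^3)$ operations. Round $t$ therefore takes $M$ learner steps and $O(L\min(tM,K)+ML^3)$ further operations. ∎

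As Zhang notes, $K$ can be exponential in $M$ on unbalanced trees. This affects the rate in part 1, but not the bounds in part 3.

## 6 Low Memory Variation

The same argument gives Zhang's second result, convergence to extensive-form correlated equilibria with polynomial memory. These equilibria require $G_h(I,\vec a,d)\le0$ only when $d$ is a fixed pure strategy and $\vec a=(a_1,\dots,a_n,a)$ begins with the actions in the ancestry of $I$.

Define the *label* of a history $(\sigma,a)\in S(J)$ by cutting $\sigma$ just after its first entry that departs from the ancestry of $J$, if there is one, and keeping $a$. There are at most $ML^2$ labels per infoset. Let histories with the same label share one learner.

**Proposition 6.1.** *If all players use this variation, the distance from $h^T$ to the set of extensive-form correlated equilibria tends to $0$ in probability.*

*Proof.* Define local regrets by labels. They remain nonnegative, since a label records $s(J)$. For the constraints above, the factor $\mathbf 1(S(s,I)=\vec a)\,\chi_J(d[s])$ is determined by the label at $J$, so the proof of Proposition 4.1 applies. Labels partition the rounds, so the proofs in Section 5.2 apply as well. ∎

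## 7 Self-Play Variation

Some normal-form procedures come with a guarantee only when every player uses them. The rule with inertia in the Main Theorem of Hart and Mas-Colell (2000), which is Zhang's default, is an example. Such procedures can also be extended, though we claim no rate for this extension.

Let $\Gamma^*$ be the normal-form game with the same pure strategies and with payoffs $U_i(s)=\sum_{I:P(I)=i}u(I,s)$.

**Proposition 7.1.** *Every correlated equilibrium $h$ of $\Gamma^*$ is a forgiving correlated equilibrium of the original game.*

*Proof.* Fix a player $i$ and a pure strategy $x$. Put $f_I(y)=\sum_{s:s_i=x}h(s)\,u(I,y,s)$. By perfect recall, $f_I(y)$ is a term depending only on $y(I)$, plus the sum of $f_J(y)$ over her next infosets $J$ after that action. Backward induction therefore gives one strategy that maximizes every $f_I$.

Since $h$ is a correlated equilibrium, $x$ maximizes $\sum_I f_I$. It must then maximize each $f_I$. The strategy $d[s]$ depends only on $s_i=x$, and $f_I(d[s])\le f_I(x)$. Summing over the $x$ whose signal history at $I$ is $\vec a$ gives $G_h(I,\vec a,d)\le0$. ∎

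So any procedure that converges to correlated equilibria can simply be run on $\Gamma^*$. By (1), a player can compute every $U_i(y,s^t_{-i})$ from her feedback.

## 8 A Counterexample to the Original Rule

Zhang's rule keeps one learner for each infoset and *partial* signal history, and plays that learner's draw. The draw at $I$ then determines which learners act below $I$, and so influences the vector $v_I^{s^t}$. A regret minimizer promises nothing when its payoff vector depends on its current draw.

**Proposition 8.1.** *For some two-player game and some internal regret minimizer, Zhang's rule does not converge in probability to the set of forgiving correlated equilibria.*

*Proof.* **The game.** Player 2 secretly chooses $y\in\{0,1\}$ and always receives $0$. At infoset $I$, player 1 chooses Out, which pays $3/4$, or In. After In she guesses $y$ at infoset $J$, receiving $1$ if she is right and $0$ otherwise. The rule uses four copies of the learner: player 2's, one at $I$, and the copies $(J,\text{Out})$ and $(J,\text{In})$.

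**The learner.** Its actions are $0$ and $1$. Its first two draws are uniform and select one of three scripts, each with positive probability:

- *Coin:* mix uniformly.
- *Clock:* at step $n$, play $\lfloor\sqrt n\rfloor\bmod 2$.
- *Track:* play an action that was best at the previous step.

We add a standard safeguard. Writing $q^k$ for its mixed action at step $k$, the learner follows its script until
$$\max_{a,b}\sum_{k\le n}q^k(a)\big(v^k(b)-v^k(a)\big)>C+n^{3/4}.\tag{4}$$
It then switches permanently to a fresh internal regret minimizer.

In a valid environment, the sums in (4) differ from the realized internal regrets by martingales with bounded increments. Over $n$ steps, the expected regret before the switch is thus at most $C+n^{3/4}+O(\sqrt n)$. The expected regret after it is $o(n)$, by padding with zero vectors. So the learner satisfies Definition 5.1 for every $C$.

**The run.** First disable the safeguard. Condition on the positive-probability event that player 2 selects Clock, $(J,\text{Out})$ selects Track, and the other two copies select Coin. Through round $T$, the bit $y^t$ changes $O(\sqrt T)$ times, and $\sum_{t\le T}(2y^t-1)=O(\sqrt T)$. The sums in (4) with $a\ne b$ behave as follows.

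- For player 2, they vanish.
- The copy $(J,\text{Out})$ guesses wrongly $O(\sqrt T)$ times, so its sums are at most $O(\sqrt T)$.
- For $(J,\text{In})$, they are $\pm\frac12\sum_t\mathbf 1(s^t(I)=\text{In})(2y^t-1)$.
- At $I$, they are $\pm\frac12\sum_t\big(\mathbf 1(s^t(J)=y^t)-\frac34\big)$. Apart from $O(\sqrt T)$ rounds, the guess is right after Out and is a fair coin after In.

The choice at $I$ is a fair coin. So each sum in the last two items is $O(\sqrt T)$ plus a martingale with bounded increments. By Azuma's inequality and Borel–Cantelli, it is $o(T^{3/4})$ almost surely.

Every copy takes at least $(\frac12-o(1))T$ steps by round $T$, almost surely. Hence the left side of (4) minus $n^{3/4}$ is almost surely bounded above in $n$. For large $C$, with positive probability (4) never holds for any copy, and restoring the safeguard changes nothing.

On that event, consider the plan "when told Out, choose In and obey at $J$." Its gain under $h^T$ tends almost surely to $\frac12(1-\frac34)=\frac18$. This gain is linear in $h$ and nonpositive at every equilibrium, so $h^T$ eventually stays a fixed distance from the equilibrium set. ∎

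The example does not decide whether the original rule converges with the particular learner of Hart and Mas-Colell.

## References

Blum, A. and Y. Mansour. 2007. From external to internal regret. *Journal of Machine Learning Research* 8.

Celli, A., A. Marchesi, G. Farina and N. Gatti. 2020. No-regret learning dynamics for extensive-form correlated equilibrium. *NeurIPS*. arXiv:2004.00603.

Farina, G., A. Celli, A. Marchesi and N. Gatti. 2022. Simple uncoupled no-regret learning dynamics for extensive-form correlated equilibrium. *Journal of the ACM* 69. arXiv:2104.01520.

Foster, D. and R. Vohra. 1997. Calibrated learning and correlated equilibrium. *Games and Economic Behavior* 21.

Gordon, G., A. Greenwald and C. Marks. 2008. No-regret learning in convex games. *ICML*.

Hart, S. and A. Mas-Colell. 2000. A simple adaptive procedure leading to correlated equilibrium. *Econometrica* 68.

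Kakade, S. and J. Langford. 2002. Approximately optimal approximate reinforcement learning. *ICML*.

Morrill, D., R. D'Orazio, M. Lanctot, J. Wright, M. Bowling and A. Greenwald. 2021. Efficient deviation types and learning for hindsight rationality in extensive-form games. *ICML*. arXiv:2102.06973; corrections in arXiv:2205.12031.

Song, Z., S. Mei and Y. Bai. 2022. Sample-efficient learning of correlated equilibria in extensive-form games. arXiv:2205.07223.

von Stengel, B. and F. Forges. 2008. Extensive-form correlated equilibrium: definition and computational complexity. *Mathematics of Operations Research* 33.

Zhang, B. H. and T. Sandholm. 2024. On the outcome equivalence of extensive-form and behavioral correlated equilibria. *AAAI*. arXiv:2402.05245.

Zhang, H. 2022. A simple adaptive procedure converging to forgiving correlated equilibria. arXiv:2207.06548.

Zinkevich, M., M. Johanson, M. Bowling and C. Piccione. 2008. Regret minimization in games with incomplete information. *Advances in Neural Information Processing Systems* 20.
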